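# The Instance Optimality of Thinning for Hazard Rates with One-Sided Bounds

Claude

*Autonomous unpublished manuscript*

We compare thinning with arbitrary algorithms that generate a random variate from point evaluations of its hazard rate h. Let A be any generator that is exact for all decreasing hazard rates (DHR) with $h(0)<\infty$. We show that on *every* such h, dynamic thinning uses on average at most twice as many evaluations as A, even if A was designed with that h in mind. The factor two also holds when h is the positive part of an evaluable function with a known upper bound on its slope. When only a fixed dominating rate is known, thinning is exactly optimal. In the DHR case, the optimal cost is within universal constant factors of $\sum_k P(X>x_k)$, where $x_0=0$ and $x_{k+1}=x_k+1/h(x_k)$. This gives a necessary and sufficient condition for finite expected cost. We also treat higher moments, approximate generators, and the number of rejections in Ogata's algorithm for point processes.

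## 1. INTRODUCTION

Let X be a random variable with hazard rate h on $[0,\infty)$, so that

$$H(x)=\int_0^x h(y)\,dy,\qquad S(x)=P(X>x)=e^{-H(x)}.$$

When h can be evaluated but H cannot, X is usually generated by the thinning method of Lewis and Shedler [9]. For DHR distributions, Devroye [5] studied *dynamic thinning*, in which the latest value of h serves as the dominating rate. He found the expected number of iterations $E(N)$ for the exponential and Pareto laws, and gave several upper bounds in general, one of them in terms of the logarithmic moment of X. These bounds can be arbitrarily large.

When thinning is slow, is the fault with the algorithm or with the distribution? A competitor could evaluate h in any order, at points chosen with advance knowledge of h, and need not use a Poisson process at all. We show that, if it must remain exact on the whole class, it saves at most a factor of two on each input. In the terminology of Fagin, Lotem and Naor [6], thinning is *instance optimal*.

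### 1.1. Black Boxes

The common versions of thinning can be treated together. In each, an evaluation at s supplies $h(s)$ and a bound for h to the right of s, and later evaluations supply better bounds.

A *box* is a Borel function $g_s(t)\in[0,\infty)$, $0\le s\le t$, such that

- $g_0$ is locally integrable;
- for each t, the function $s\mapsto g_s(t)$ is nonincreasing on $[0,t]$ and right-continuous on $[0,t)$.

Its hazard rate is $h(t)=g_t(t)$. A *call* at s returns the function $g_s$ on $[s,\infty)$. The function $g_0$ is given free of charge. We allow $S(\infty)=P(X=\infty)>0$, except in the following three classes, where we require $H(\infty)=\infty$.

**(a) DHR distributions.** Here h is any finite, nonincreasing, right-continuous rate, and $g_s(t)=h(s)$. A call is an evaluation of h.

**(b) A fixed dominating rate.** A locally integrable $\bar h$ is given, h is any Borel rate with $h\le\bar h$, and $g_s(t)=\bar h(t)$ for $t>s$. A call is again an evaluation of h.

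**(c) A bound on the slope.** A constant $L>0$ is given, $h=w_+$, and $w(s)-Ls$ is nonincreasing and right-continuous. Here $g_s(t)=(w(s)+L(t-s))_+$, and a call is an evaluation of w. Bounds of this form are used for the event times of the zig-zag sampler [2].

A *generator* is any randomized algorithm that makes calls, adaptively and in any order, and then returns a value. A run that never stops is deemed to return $\infty$. We require only that, for each box, the call positions and the output be random variables. Computation between calls is free. A generator is *exact* on a box if its output has the hazard rate of that box.

For $0\le a<b<\infty$, the *freezing* of g on $(a,b)$ is

$$g^{ab}_s(t)=\begin{cases}g_a(t),& a<s<b,\\ g_s(t),&\text{otherwise.}\end{cases}$$

This is again a box. Its hazard rate is $g_a$ on $(a,b)$ and h elsewhere. Each of the classes (a), (b), (c) is closed under freezing. In (a), for example, freezing holds h at the value $h(a)$ until time b.

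### 1.2. The Thinning Method

For a general box, thinning takes the following form.

> (Initialize) $T\leftarrow0$.
>
> (Propose) Generate $\xi$ exponential, and find the least $T'$ with $\int_T^{T'}g_T=\xi$. If there is none, exit with $X\leftarrow\infty$.
>
> (Test) Call the box at $T'$, and generate U uniform on $[0,1]$. If $Ug_T(T')\le h(T')$, exit with $X\leftarrow T'$. Otherwise *reject* $T'$, set $T\leftarrow T'$, and propose again.

This is dynamic thinning in case (a), and the Lewis–Shedler algorithm in case (b).

We write N for the number of calls made by thinning and R for its number of rejections, so that $N=R+1$ when $X<\infty$. For a competing generator, Q is the set of call positions, M is the number of calls, and $M^-$ is the number of calls in $(0,X)$. The letter X denotes the output of whichever algorithm is under discussion.

### 1.3. Related Work

Besides [5], the cost of particular thinning schemes is studied by Lemaire, Thieullen and Thomas [8] and by Lu and Luo [10]. Minimax lower bounds for rejection sampling from densities are given by Achddou et al. [1] and Chewi et al. [3]. Such bounds concern the hardest member of a class.

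The closest result known to us is due to Zhang [12]. For finitely many weights that vary independently in known intervals, he shows that rejection sampling with caching is optimal on every input. His lower bound raises a group of weights to their upper limits and couples the two runs until the group is queried. Our Lemma 2 uses the same device, and our result for class (b) is a hazard rate analogue of his.

In classes (a) and (c), however, one call gives information about a whole half-line. The lower bounds for short intervals no longer add up to the cost of thinning, and in class (a) thinning can in fact be beaten (Section 5). The main new step is Lemma 3, which tests the competitor on the random intervals cut out by an independent run of thinning.

## 2. COMPARISON OF THINNING WITH ARBITRARY GENERATORS

### 2.1. A Factor-Two Inequality

THEOREM 1: Let g be a box, and let A be a generator that is exact on g and on all freezings of g. Run thinning and A on g. Then, for almost every x under the law of X,

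$$E(R\mid X=x)\le 2E(M^-\mid X=x).$$

In particular, $E(R)\le2E(M)$.

The proof rests on three lemmas. For $s\le t\le\infty$, put

$$D(s,t)=\int_s^t\bigl(g_s(u)-h(u)\bigr)\,du .$$

Given independent exponential random variables $\xi_1,\xi_2,\ldots$, define the *rejection chain* started at z by

$$Z_0=z,\qquad Z_j=\inf\{t>Z_{j-1}:D(Z_{j-1},t)\ge \xi_j\},$$

with $\inf\emptyset=\infty$. Let $m(z,x)$ be its expected number of points in $(z,x)$, and let $m(x)=m(0,x)$.

If $Z_j\le x<\infty$, then $\xi_1+\cdots+\xi_j\le\int_0^xg_0$. Hence $m(x)$ is finite for finite x. For the same reason, thinning makes finitely many calls in every bounded interval.

LEMMA 1: Thinning is exact on every box. Given $X=x$, its rejected points are distributed as the points in $(0,x)$ of the rejection chain started at 0. Thus $E(R\mid X=x)=m(x)$.

PROOF OF LEMMA 1: Let $0=t_0<t_1<\cdots<t_k<x<\infty$. The event that the points of the chain in $(0,x)$ are exactly $t_1,\ldots,t_k$ has density

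$$\pi_x(t_1,\ldots,t_k)=e^{-D(t_k,x)}\prod_{j=1}^k\bigl(g_{t_{j-1}}(t_j)-h(t_j)\bigr)e^{-D(t_{j-1},t_j)}.$$

The event that the proposals of thinning in $(0,x)$ are exactly these points, and that all are rejected, has density

$$e^{-\int_{t_k}^xg_{t_k}}\prod_{j=1}^k\bigl(g_{t_{j-1}}(t_j)-h(t_j)\bigr)e^{-\int_{t_{j-1}}^{t_j}g_{t_{j-1}}}=S(x)\,\pi_x(t_1,\ldots,t_k).\tag{1}$$

Integrating and summing over k shows that thinning is exact. Requiring also an acceptance at x multiplies (1) by $h(x)$, which proves the second assertion for finite x.

Finally, subtract from (1) the contribution of the outputs in $(x,\infty)$. What remains is $S(\infty)\pi_x$. As x is arbitrary, the assertion also holds given $X=\infty$.

LEMMA 2: Let A be as in Theorem 1. For almost every x, simultaneously for all $0\le s<t\le x$,

$$P\bigl(Q\cap(s,t)\ne\emptyset\mid X=x\bigr)\ge1-e^{-D(s,t)}.\tag{2}$$

PROOF OF LEMMA 2: Fix rationals $0<a<b$ and a Borel set $B\subseteq(b,\infty]$. Run A on g and on $g^{ab}$ with the same internal randomness. If the first run makes no call in $(a,b)$, the two runs coincide. Writing $P^{ab}$ for probabilities under $g^{ab}$, exactness gives

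$$P\bigl(Q\cap(a,b)=\emptyset,\ X\in B\bigr)\le P^{ab}(X\in B)=e^{-D(a,b)}P(X\in B).$$

Take a regular conditional distribution of the sequence of calls given X. Outside a single null set of values x, inequality (2) then holds for all rational pairs $0<a<b<x$.

Now let $a\downarrow s$ and $b\uparrow t$. By the monotonicity and right-continuity of the box, $(g_a-h)I_{(a,b)}$ increases to $(g_s-h)I_{(s,t)}$, where I is the indicator function. Hence $D(a,b)\uparrow D(s,t)$, and (2) follows.

LEMMA 3: Let $z<x\le\infty$, and let Q be a random countable set such that

$$P(Q\cap(s,t)\neq\emptyset)\ge1-e^{-D(s,t)}\qquad\text{whenever } z\le s<t\le x.$$

Then $E|Q\cap(z,x)|\ge m(z,x)/2$.

PROOF OF LEMMA 3: Run the rejection chain from z, independently of Q. Put $V_j=1-e^{-\xi_j}$. When $Z_{j-1}<x$, put

$$J_j=\bigl(Z_{j-1},\min(Z_j,x)\bigr),\qquad p_j=1-e^{-D(Z_{j-1},x)}.$$

Otherwise put $J_j=\emptyset$ and $p_j=0$. Then $V_j$ is uniform on $[0,1]$ and independent of $p_j$. Also $P(Z_j<x)=E(p_j)$, so that

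$$m(z,x)=\sum_{j\ge1}E(p_j).$$

Since D is continuous in its second argument, on $\{Z_{j-1}<x\}$ we have

$$D\bigl(Z_{j-1},\min(Z_j,x)\bigr)=\min\bigl(\xi_j,D(Z_{j-1},x)\bigr).$$

Conditionally on the whole chain, Q therefore meets $J_j$ with probability at least $\min(V_j,p_j)$. The intervals $J_j$ are disjoint, so

$$E|Q\cap(z,x)|\ge\sum_{j\ge1}E\min(V_j,p_j)=\sum_{j\ge1}E\Bigl(p_j-\frac{p_j^2}{2}\Bigr)\ge\frac12\,m(z,x).$$

PROOF OF THEOREM 1: By Lemma 2, Lemma 3 applies with $z=0$ to the conditional law of Q given $X=x$. It yields $E(M^-\mid X=x)\ge m(x)/2$, and Lemma 1 completes the proof.

### 2.2. The Three Classes

THEOREM 2: Let A be exact on one of the classes (a), (b), (c). Then, on every member of that class,

$$E(N)\le2E(M)-1.$$

In class (b), we have $E(N)\le E(M)$. Both inequalities also hold conditionally on $X=x$, for almost every x.

PROOF: We first show that A almost surely makes a call in $[X,\infty)$. Fix $0<r<b$ and $\delta>0$. The class contains a box that gives the same answers as g on $[0,r)$ and whose hazard rate is at most $\delta$ on $[r,b]$:

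- in (a), replace h by $\min(h,\delta)$ on $[r,\infty)$;
- in (b), replace h by 0 on $[r,b]$;
- in (c), replace $w(s)$ by $L(s-r)-K$ on $[r,\infty)$, with K large.

Coupling the runs as in Lemma 2 gives

$$P\bigl(Q\subseteq[0,r),\ r<X\le b\bigr)\le\delta b.$$

Since $\delta$ is arbitrary, this probability is zero. A run with finite output makes finitely many calls, so a union over rational r and b proves the claim.

Thus $M\ge M^-+1$. As $N=R+1$, the first inequality follows from Theorem 1.

In class (b), D is additive over adjacent intervals, the rejection chain is a Poisson process, and $m(x)=D(0,x)$. Cut $(0,x)$ into n intervals on each of which D equals $m(x)/n$. By Lemma 2,

$$E(M^-\mid X=x)\ge n\bigl(1-e^{-m(x)/n}\bigr),$$

and the right-hand side tends to $m(x)$ as $n\to\infty$.

REMARK: Theorem 1 of [5] gives $E(N)=\int_0^\infty\bar h(x)S(x)\,dx$ in class (b). This integral is therefore the least expected number of evaluations that any generator exact on that class can achieve at h.

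### 2.3. An Inequality for Higher Moments

A competitor cannot gain much in the higher moments either.

THEOREM 3: Under the conditions of Theorem 1, for all integers $k\ge1$,

$$E\bigl(R(R-1)\cdots(R-k+1)\bigr)\le E\bigl((2M)^k\bigr).$$

Consequently, $E\bigl((1+v)^R\bigr)\le E\bigl(e^{2vM}\bigr)$ for all $v>0$.

PROOF: We claim that

$$m(s,u)\le m(u)-m(s),\qquad s\le u<\infty.\tag{3}$$

Consider the chain started at 0, and suppose that its last point in $[0,s]$ is r. Its next point exceeds $t>s$ with conditional probability $\exp(-\int_s^t(g_r-h))\le e^{-D(s,t)}$. That point can thus be coupled to lie no later than the first step of a chain started at s. Since D is nonincreasing in its first argument, the order persists if both chains use the same exponentials afterwards. This proves (3).

For finite x, let $B_k(s)$ be the expected number of k-subsets of the points in $(s,x)$ of the chain started at s. Then $B_0=1$. Classifying the subsets by their first point gives

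$$B_k(s)=\int_s^xB_{k-1}(u)\,m(s,du).$$

We show by induction that $B_k(s)\le(m(x)-m(s))^k/k!$. The inductive bound for $B_{k-1}(u)$ is nonnegative and nonincreasing in u. By (3), its integral can only increase when $m(s,du)$ is replaced by $dm(u)$. The function m is continuous, because the points of the chain have densities. Hence

$$B_k(s)\le\int_s^x\frac{(m(x)-m(u))^{k-1}}{(k-1)!}\,dm(u)=\frac{(m(x)-m(s))^k}{k!}.$$

At $s=0$, this extends to $x=\infty$ by monotone convergence.

By Lemma 1, the kth factorial moment of R is therefore at most $E(m(X)^k)$. Theorem 1 and Jensen's inequality bound this by $E((2M)^k)$. For the last assertion, multiply by $v^k/k!$ and sum over k.

## 3. INEQUALITIES FOR THE OPTIMAL COST

### 3.1. A Series for E(N)

Assume that $H(\infty)=\infty$. Put $x_0=0$, and let $x_{k+1}$ be the least t with $\int_{x_k}^tg_{x_k}=1$. Since $\int_0^{x_k}g_0\ge k$, we have $x_k\to\infty$. For DHR distributions the recursion is

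$$x_{k+1}=x_k+\frac1{h(x_k)}.$$

Define

$$\sigma_n=\sum_{k=0}^{n-1}S(x_k),\qquad\sigma=\sum_{k=0}^\infty S(x_k).$$

THEOREM 4: Let A be exact on one of the classes (a), (b), (c). On every member of that class,

$$E(M)\ge(1-e^{-1})\,\sigma\qquad\text{and}\qquad(1-e^{-1})\,\sigma\le E(N)\le2\sigma.$$

Hence the following are equivalent: $\sigma<\infty$; $E(N)<\infty$; some generator that is exact on the class has finite expected cost on this member.

We prove the lower bound in a form that will also serve in Section 3.2. Say that a generator has *error at most* $\varepsilon$ on a box if its output satisfies $|P(X>t)-S(t)|\le\varepsilon$ for all t, where S is the survival function of that box.

LEMMA 4: Suppose that, for each k, the box $g^{(k)}$ gives the same answers as g outside $(x_k,x_{k+1})$, and that its hazard rate has integral at least c over this interval. If A has error at most $\varepsilon$ on g and on every $g^{(k)}$, then on g, for all n,

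$$E(M^-)\ge(1-e^{-c})\,\sigma_n-1-2\varepsilon n.$$

PROOF OF LEMMA 4: Coupling the runs on g and $g^{(k)}$ gives

$$P\bigl(Q\cap(x_k,x_{k+1})=\emptyset,\ X>x_{k+1}\bigr)\le e^{-c}S(x_k)+\varepsilon.$$

Since $P(X>x_{k+1})\ge S(x_{k+1})-\varepsilon$, we obtain

$$P\bigl(Q\cap(x_k,x_{k+1})\ne\emptyset,\ X>x_{k+1}\bigr)\ge S(x_{k+1})-e^{-c}S(x_k)-2\varepsilon.$$

Sum over $k<n$, and use $\sum_{k<n}S(x_{k+1})\ge\sigma_n-1$.

PROOF OF THEOREM 4: Apply Lemma 4 to the freezings on the intervals $(x_k,x_{k+1})$, with $c=1$ and $\varepsilon=0$. Since $M\ge M^-+1$, letting $n\to\infty$ gives the lower bound for $E(M)$. Thinning is one such generator, so the bound also holds for $E(N)$.

Thinning makes a call in $(x_k,x_{k+1}]$ with probability at most $S(x_k)$. After the first such call, every dominating rate that it uses is at most $g_{x_k}$. The fresh exponentials that produce further calls in this interval therefore have sum at most 1. The expected number of partial sums of independent exponentials in $[0,1]$ is 1. Hence

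$$E\bigl(\text{number of calls of thinning in }(x_k,x_{k+1}]\bigr)\le2S(x_k).\tag{4}$$

Summing over k finishes the proof.

EXAMPLES: For the Pareto rate $h(x)=a/(1+x)$, we have $1+x_k=(1+1/a)^k$, and

$$\sigma=\frac{1}{1-(1+1/a)^{-a}}.$$

Next, let $h(x)=1/((x+e)\log(x+e))$. The numbers $u_k=\log(x_k+e)=1/S(x_k)$ satisfy $u_{k+1}=u_k+\log(1+u_k)$. Thus $u_k=O(k\log k)$ and $\sigma=\infty$. Every generator that is exact on class (a) has infinite expected cost on this one distribution.

Finally, let $h=1/\ell_k$ on consecutive intervals of lengths $\ell_0\le\ell_1\le\cdots$. Then $S(x_k)=e^{-k}$ and $\sigma=e/(e-1)$, however fast the $\ell_k$ grow. Thus no moment condition on X, logarithmic or otherwise, is necessary for $E(N)<\infty$.

### 3.2. Approximate Generators and Smaller Classes

One might hope to gain by tolerating a small error, as numerical integration does, or by knowing more about the shape of h. The next theorem limits the gain in several such cases.

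THEOREM 5:

(i) Let A have error at most $\varepsilon>0$ on one of the classes (a), (b), (c). For every member of the class there is a y with $S(y)\le16\varepsilon$ such that

$$E\bigl(N\,I_{X\le y}\bigr)\le4\bigl(E(M)+1\bigr).$$

(ii) Let A be exact only on the convex rates in class (a), or only on the members of class (c) for which w is nonnegative and L-Lipschitz. On every member of that subclass,

$$E(N)\le10\bigl(E(M)+1\bigr).$$

PROOF: (i) Let n be the least index with $S(x_n)\le16\varepsilon$, and take $y=x_n$. Then $2\varepsilon n\le\sigma_n/8$. Lemma 4, applied to the freezings, gives

$$E(M)+1\ge\Bigl(1-\frac1e-\frac18\Bigr)\sigma_n\ge\frac{\sigma_n}{2}.$$

On the other hand, (4) gives $E(NI_{X\le y})\le2\sigma_n$.

(ii) Write $a=x_k$, $b=x_{k+1}$ and $\ell=b-a$. In the convex case, replace h on $(a,b)$ by its chord. The new rate is convex and nonincreasing, and its integral over $(a,b)$ is at least $h(a)\ell/2=1/2$.

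In the Lipschitz case, replace $h(u)$ on $(a,b)$ by

$$\min\bigl(h(a)+L(u-a),\ h(b)+L(b-u)\bigr).$$

The new rate is nonnegative and L-Lipschitz. On $(a,b)$ it dominates both the chord and $L\min(u-a,b-u)$. Its integral there is thus at least $\max(h(a)\ell/2,\,L\ell^2/4)$. This is at least $1/4$, because $h(a)\ell+L\ell^2/2=1$.

In both cases Lemma 4 gives $E(M)+1\ge(1-e^{-1/4})\sigma\ge\sigma/5$, while $E(N)\le2\sigma$.

## 4. POINT PROCESSES AND OGATA'S ALGORITHM

The same argument applies to a whole path whose intensity depends on its past. Fix a horizon $\tau<\infty$. A path $\omega$ is a finite subset of $(0,\tau)$.

A *path box* is a jointly measurable function $g_s(t,\omega)$ such that

- for each $\omega$, it is a box on $[0,\tau]$;
- it depends on $\omega$ only through $\omega\cap(0,t)$;
- $g_0(t,\omega)\le C(1+|\omega\cap(0,t)|)$ for some constant C.

The last condition excludes explosion. The point process with conditional intensity $h(t,\omega)=g_t(t,\omega)$ then has density

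$$p(\omega)=\exp\Bigl(-\int_0^\tau h(t,\omega)\,dt\Bigr)\prod_{z\in\omega}h(z,\omega)\tag{5}$$

with respect to Lebesgue measure on finite increasing sequences; see [4, Section 7.2].

A call at s returns $g_s(\cdot,\cdot)$. We thus let a competitor see the answer for all histories at once, which only strengthens the lower bound. Freezing is defined as before, for each $\omega$.

Thinning now adds each accepted point to the current path and continues until time $\tau$. It uses each answer only for the current path. This is the method of Ogata [11], with the bound renewed at every proposal.

THEOREM 6: Let A generate the point process exactly for a path box g and for all its freezings. Then, on g,

$$E(R)\le2E(M).$$

Consequently, if each call and each output point costs one unit, the expected cost of thinning is at most twice that of A.

PROOF: Let $D_\omega$ be the function D of the box $g_s(t,\omega)$. Call the components of $(0,\tau)\setminus\omega$ the *gaps* of $\omega$.

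Apply the factorization (1) in each gap. The density of a run of thinning with output $\omega$ and prescribed rejections is $p(\omega)$ times a product over the gaps. The factor for a gap is the density of the rejection chain for $D_\omega$, started at the left end of that gap. Thus thinning is exact, and

$$E(R\mid\omega)=\sum_{\text{gaps }(z,x)}m_\omega(z,x),$$

where $m_\omega$ is the function m for $D_\omega$.

By (5), if $\omega\cap(a,b)=\emptyset$, the density of $\omega$ under $g^{ab}$ is $e^{-D_\omega(a,b)}p(\omega)$. For any measurable set B of such paths, coupling the two runs of A gives

$$P\bigl(Q\cap(a,b)=\emptyset,\ \text{output}\in B\bigr)\le\int_Be^{-D_\omega(a,b)}p(\omega)\,d\omega.$$

As in Lemma 2, we use rational a and b and then pass to monotone limits. For almost every output $\omega$, and every interval $(s,t)$ contained in one of its gaps, we obtain

$$P\bigl(Q\cap(s,t)\ne\emptyset\mid\omega\bigr)\ge1-e^{-D_\omega(s,t)}.$$

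Applying Lemma 3 in each gap and summing gives $E(R\mid\omega)\le2E(M\mid\omega)$.

The last assertion follows because thinning costs $2|\omega|+R$ and A costs $|\omega|+M$.

EXAMPLES: Poisson processes with bounded, nonincreasing, right-continuous intensity form a class that is closed under freezing.

So do the intensities that are nonincreasing between events and jump up by at most $\alpha$ at an event. For these, $v(t,\omega)=h(t,\omega)-\alpha|\omega\cap(0,t)|$ is nonincreasing in t, and we take

$$g_s(t,\omega)=v(s+,\omega)+\alpha|\omega\cap(0,t)|,\qquad s<t.$$

This class contains the Hawkes processes with constant baseline and a nonnegative, nonincreasing kernel bounded by $\alpha$. On each of them, Theorem 6 compares thinning with every generator that is exact on the whole class. It says nothing about methods that exploit the special form of a Hawkes process.

## 5. SHARPNESS OF THE BOUNDS

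THEOREM 7:

(i) The constant 2 in Theorem 1 cannot be lowered.

(ii) For every $c<e-1$, there are a class closed under freezing, a generator exact on the whole class, and a member on which $E(N)>cE(M)$.

(iii) For every $c<13/12$, the conclusion of (ii) holds for the DHR class (a). In particular, dynamic thinning is not exactly optimal.

The examples for (i) and (ii) have $h\equiv0$, so the task is to certify that no event occurs.

We use the following theorem of Keane and O'Brien [7]. Let f be a continuous function from a closed subinterval of $[0,1]$ to $[0,1]$, with $\min(f(r),1-f(r))\ge\min(r,1-r)^n$ for some n. Then a coin of bias $f(r)$ can be simulated from almost surely finitely many tosses of a coin whose unknown bias r lies in that interval.

LEMMA 5: Let $\mathcal C$ be a class of boxes with a common integrable $g_0$, and write $p=P(X<\infty)$. Suppose that a randomized test makes n calls and fails with probability $q\ge p$ on every box of $\mathcal C$. Suppose also that $q=0$ on some $g^*\in\mathcal C$. Then, for every $\eta>0$, some generator that is exact on $\mathcal C$ has $E(M)\le n+\eta$ on $g^*$.

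PROOF OF LEMMA 5: On $\mathcal C$, thinning has finite expected cost, and $1-p\ge\kappa$, where $\kappa=\exp(-\int_0^\infty g_0)>0$.

With probability $\varepsilon$, replace the test by two runs of thinning, and declare failure if either output is finite. The modified test fails with probability

$$q'=(1-\varepsilon)q+\varepsilon(2p-p^2)\ge(1+\varepsilon\kappa)p.$$

The generator performs this test and returns $\infty$ if it is passed. On $g^*$ this always happens, and the expected cost is at most $n+\eta$ when $\varepsilon$ is small.

If the test fails, then $q'>0$, and we can toss a coin of bias

$$r=\frac p{p+q'}\le\frac1{2+\varepsilon\kappa}.$$

To do so, repeatedly choose, with equal probabilities, between a run of thinning and a run of the modified test. Stop at the first finite output (heads) or the first failure (tails).

The function $f(r)=r/(1-r)$ satisfies the Keane–O'Brien condition on $[0,1/(2+\varepsilon\kappa)]$. We can therefore toss a coin of bias $f(r)=p/q'$. On heads, repeat thinning until its output is finite, and return that output. On tails, return $\infty$.

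The result is finite with probability $q'\cdot p/q'=p$, and it has the correct conditional law.

PROOF OF THEOREM 7: For $K>1$ and an integer $n\ge1$, let

$$g^*_s(t)=\min\Bigl(K,\frac1{(1-(t-s))_+}\Bigr)\quad\text{if }s<t<n,$$

and $g^*_s(t)=0$ otherwise. This is a box with $h\equiv0$, and $1-e^{-D(s,t)}\le\min(1,t-s)$.

The calls of thinning on $g^*$ are the points in $(0,n)$ of a renewal process. Its steps have mean $(1+K^{-2})/2$, and they decrease to uniform $[0,1]$ variables as $K\to\infty$.

(i) Let $\mathcal C$ consist of $g^*$ and its freezings. The test calls at $U,U+1,\ldots,U+n-1$, with U uniform on $[0,1]$, and fails if it finds a positive hazard rate.

A freezing has a positive rate precisely on an interval, say of length $\ell$. Thus $q=\min(1,\ell)\ge p$. Lemma 5 gives a generator with $E(M)\le n+1$ on $g^*$. By Wald's identity,

$$E(R)\ge\frac{2n}{1+K^{-2}}-1.$$

Let n and K tend to infinity.

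(ii) Take $n=1$. Let $\mathcal C$ consist of all boxes $g^*_{\phi(s)}(t)$, where $\phi$ is nondecreasing and right-continuous and $0\le\phi(s)\le s$. This class is closed under freezing.

The hazard rate of such a box is positive precisely on $W=\{t\in(0,1):\phi(t)<t\}$. The one-call test of part (i) therefore has $q=|W|$, the Lebesgue measure of W.

If $t\in W$, then $(\phi(t),t]\subseteq W$ by monotonicity, so $t-\phi(t)\le|W\cap(0,t)|$. Hence

$$H(\infty)\le\int_W\frac{dt}{1-|W\cap(0,t)|}=-\log(1-|W|),$$

which says that $p\le q$. Lemma 5 makes $E(M)$ arbitrarily close to 1 on $g^*$. As $K\to\infty$, $E(N)$ tends to the expected number of partial sums of uniform variables below 1, which is $\sum_{j\ge1}1/j!=e-1$.

(iii) Let $0<\theta<1/4$ and $\lambda=\log2$, and put

$$t_1=\theta,\qquad t_2=t_1+\lambda,\qquad t_3=t_2+\lambda/\theta.$$

Let $h^*$ take the values $1,\theta,\theta^2,\theta^3$ on $[0,t_1)$, $[t_1,t_2)$, $[t_2,t_3)$ and $[t_3,\infty)$, respectively.

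As $\theta\to0$, dynamic thinning makes a call in $[t_1,t_2)$ with probability tending to $1/2$. It makes one in $[t_2,t_3)$ with probability tending to $\frac12\cdot\frac12+\frac12=\frac34$. It makes two in $[t_3,\infty)$ with probability tending to 1. Thus $\liminf E(N)\ge13/4$.

The competitor uses dynamic thinning if $h(0)\ne1$. Otherwise, write $y_i=h(t_i)$. The step function with values $1,y_1,y_2$ dominates h on $[0,t_3)$. The competitor thins a Poisson process with this rate. If no point is accepted, it calls at $t_3$ and continues from there by dynamic thinning. This procedure is exact.

The saving comes from the way it decides whether that Poisson process is nonempty. This event has probability

$$\rho=1-\exp(-\theta-\lambda y_1-\lambda y_2/\theta).$$

If $y_1\le\theta$ (which forces $y_2\le\theta$), or if $y_2\le\theta^2$, then $\rho\le\frac12+\theta$. If both hold, then $\rho\le3\theta$. We can therefore assign to each pair $(y_1,y_2)$ an interval $B\subseteq[0,1]$ of length $\rho$ such that

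$$B\subseteq[0,\tfrac12+2\theta]\ \text{ if }y_1\le\theta,\qquad B\subseteq[\tfrac12-2\theta,1]\ \text{ if }y_2\le\theta^2.$$

The competitor draws a uniform U and declares the process nonempty exactly when $U\in B$. In that case it generates the process conditioned to be nonempty.

When $U>\frac12+2\theta$, it calls at $t_1$ first. If it finds $y_1\le\theta$, it knows that $U\notin B$ and omits the call at $t_2$. When $U<\frac12-2\theta$, it calls at $t_2$ first, and omits the call at $t_1$ if $y_2\le\theta^2$.

On $h^*$, it thus makes exactly three calls unless $|U-\frac12|\le2\theta$. In that exceptional case, its expected cost is bounded uniformly in $\theta$. Hence $E(M)\to3$, which proves (iii).

REMARK: For generators that are exact on an entire class closed under freezing, the best universal constant in Theorem 1 lies between $e-1$ and 2. For the DHR class, the supremum of $E(N)/E(M)$ lies between $13/12$ and 2. We have not determined either value.

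REMARK: The direction of monotonicity matters. Consider the nonzero *nondecreasing* rates bounded by 1, with calls that return h. For this class, no exact generator is within any constant factor of all others on every input.

To see this, let $h_k=I_{[k,\infty)}$, $k\ge1$. A generator tailored to k calls at $k-1$. It then starts thinning with rate 1 from $k-1$ if the answer is 0, and from 0 otherwise. It is exact, and its expected cost on $h_k$ is 3.

Suppose that one exact generator had $E(M)\le C$ on all the $h_k$. Then on each $h_k$,

$$P(M\le4C,\ \lfloor X\rfloor=k)\ge1-\frac1e-\frac14>\frac13.$$

But the answers are binary. For fixed internal randomness, at most $2^{4C}$ outputs can arise from at most $4C$ calls. These probabilities therefore sum over k to at most $2^{4C}$, a contradiction.
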